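# Improper Deep Kernels via Multinomial Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging over the weights of a finite neural network yields a kernel, and hence a convex learning problem. Heinemann, Livni, Eban, Elidan and Globerson found a recursion that evaluates this kernel for threshold networks of any depth and any widths. Here we derive their recursion from a single conditioning step. Given the previous layer, the responses of a layer to two inputs form a multinomial sample, and the recursion is the law of total probability for the resulting counts. The published statement needs three corrections: a constant factor, the width used in the last step, and the treatment of layers that output the zero vector. We prove the corrected theorem for every architecture and for both values of the threshold at zero, and show by example that each correction is necessary.

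## 1 Introduction

Kernel methods offer one of the few routes from deep architectures to convex optimization. Cho and Saul [1] followed this route for layers of infinite width, where the kernel is a composition of explicit functions. Finite layers are harder, since the angle between the representations of two inputs is then random. Heinemann et al. [5] showed that for threshold activations the kernel can nevertheless be computed by a finite recursion. This is their main result (Theorem 3.1 there), and it reduces improper learning of such networks to an SVM.

Their proof, the only one we know of, passes back and forth between two families of integrals. It introduces mixed moments of the arc-cosine kernel, and splits the weight space into cells, one for each pair of activation vectors. It then expands the moments in cell volumes. A separate lemma turns each volume back into a moment by factoring it into four groups of integrals, and a count of the cells closes the recursion.

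Here we show that neither family is needed. We follow just three numbers through the network: the squared norms of the two representations and their dot product. Up to a multinomial coefficient, the quantities in the recursion are the probabilities of these triples, and one step of the recursion is one application of total probability.

Following such a summary from layer to layer is a familiar idea. Derrida and Pomeau [3] track the distance between two configurations of a random Boolean network. Closest to our argument, Das et al. [2] observe that in a network of $\pm1$ units the overlap of two inputs is a Markov chain with binomial transitions, and use it to prove hardness of learning. Li et al. [6] study the Markov chain of Gram matrices for other activations. Our contribution is to recognize the recursion of [5] as the forward equation of such a chain. This shortens the proof and also reveals the corrections that the statement requires.

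## 2 The Kernel of a Finite Network

Fix a depth $M\ge1$ and positive widths $N_0,\ldots,N_M$. On input $\boldsymbol x\in\mathbb R^{N_0}$ the network computes

$$
\boldsymbol z_0=\boldsymbol x,\qquad \boldsymbol z_n=\Theta(W_n\boldsymbol z_{n-1}),\qquad f(\boldsymbol x)=\boldsymbol w^T\boldsymbol z_M,
$$

where $W_n\in\mathbb R^{N_n\times N_{n-1}}$. The threshold $\Theta$ acts on each coordinate, sending positive numbers to $1$ and negative numbers to $0$. Its value at zero is specified in each theorem.

As in [5], the vector $\boldsymbol w$ and all rows of the matrices are independent and uniform on their unit balls. The kernel is

$$
K(\boldsymbol x,\boldsymbol x')=\mathbb E\left[f(\boldsymbol x)f(\boldsymbol x')\right].
$$

We write $\rho=\mathbb E\|\boldsymbol w\|^2$, which equals $N_M/(N_M+2)$. The proofs use only that the weight vectors are independent, orthogonally invariant and almost surely nonzero, with $\rho<\infty$. They therefore also cover Gaussian weights, and weights on the unit sphere, where $\rho=1$.

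We now recall the recursion. The inputs $\boldsymbol x,\boldsymbol x'$ must be nonzero for it to be defined, and we assume this throughout. Let

$$
J(s,s',k)=\frac12-\frac1{2\pi}\arccos\frac{k}{\sqrt{ss'}},\qquad H(\boldsymbol x,\boldsymbol x')=J\left(\|\boldsymbol x\|^2,\|\boldsymbol x'\|^2,\boldsymbol x\cdot\boldsymbol x'\right).
$$

Let $\mathcal T_n$ be the set of integer triples $t=(s,s',k)$ for which the four numbers

$$
k,\qquad s-k,\qquad s'-k,\qquad N_n-s-s'+k \tag{1}
$$

are nonnegative. Denote their multinomial coefficient by $\mathcal B_n(t)$, and the sum of the middle two by $\Delta(t)=s+s'-2k$. Call a triple *live* if $s,s'>0$, and let $\mathcal T_n^+$ be the set of live triples in $\mathcal T_n$. Explicitly, $\mathcal T_n^+$ is given by $1\le s,s'\le N_n$ and $[s+s'-N_n]_+\le k\le\min\{s,s'\}$.

For $0\le q\le N_n$ put $g_{n,q}(h)=h^{N_n-q}(\tfrac12-h)^q$, with $0^0=1$. The recursion of [5] is

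$$
V_{1,q}=g_{1,q}\big(H(\boldsymbol x,\boldsymbol x')\big),\qquad
V_{n,q}=\sum_{r\in\mathcal T_{n-1}^+}g_{n,q}\big(J(r)\big)\,\mathcal B_{n-1}(r)\,V_{n-1,\Delta(r)}. \tag{2}
$$

The published claim is that $K=V_{M,0}$, with $\Theta(0)=1$. Read literally this is false, as Section 5 shows. A factor $\rho$ is missing, the last step must use width $1$ in place of $N_M$, and the restriction to live triples corresponds to $\Theta(0)=0$.

The third point can be repaired in two ways, and we prove both. Section 3 keeps the published recursion and takes $\Theta(0)=0$. Section 4 keeps $\Theta(0)=1$ and supplies the omitted terms.

## 3 A Short Proof of the Recursion

Write $\boldsymbol z_n'$ for the activations on input $\boldsymbol x'$, and define

$$
T_n=\left(\|\boldsymbol z_n\|^2,\ \|\boldsymbol z_n'\|^2,\ \boldsymbol z_n\cdot\boldsymbol z_n'\right).
$$

Each neuron responds to the two inputs with one of the outcomes $11,10,01,00$. For $n\ge1$, the event $T_n=t$ says exactly that the numbers of neurons in layer $n$ with these outcomes are those in Equation 1.

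**Theorem 3.1.** *Let $\Theta(0)=0$. For all $1\le n\le M$ and $t\in\mathcal T_n^+$,*

$$
\Pr[T_n=t]=\mathcal B_n(t)\,V_{n,\Delta(t)}. \tag{3}
$$

*The kernel of the network with hidden widths $N_1,\ldots,N_M$ is*

$$
K(\boldsymbol x,\boldsymbol x')=\rho\,V_{M,0},
$$

*where $V_{M,0}$ is computed by running Equation 2 on the widths $N_1,\ldots,N_{M-1},1$.*

*Proof.* Condition on $W_1,\ldots,W_{n-1}$, and suppose that $T_{n-1}=r$ is live. The neurons of layer $n$ are then independent. By the classical arc formula (Lemma 3.2 below), their four outcomes have probabilities $J(r),\ \frac12-J(r),\ \frac12-J(r),\ J(r)$. The counts are thus multinomial:

$$
\Pr[T_n=t\mid W_1,\ldots,W_{n-1}]=\mathcal B_n(t)\,g_{n,\Delta(t)}\big(J(r)\big)\qquad(t\in\mathcal T_n). \tag{4}
$$

For $n=1$ this gives Equation 3, since $J(T_0)=H(\boldsymbol x,\boldsymbol x')$. For $n>1$, a live $T_n$ can only come from a live $T_{n-1}$, because a zero vector stays zero. Averaging Equation 4 and using induction, we get

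$$
\Pr[T_n=t]=\mathcal B_n(t)\sum_{r\in\mathcal T_{n-1}^+}g_{n,\Delta(t)}\big(J(r)\big)\,\mathcal B_{n-1}(r)\,V_{n-1,\Delta(r)}=\mathcal B_n(t)\,V_{n,\Delta(t)}.
$$

For the kernel, symmetry gives $\mathbb E[\boldsymbol w\boldsymbol w^T]=(\rho/N_M)I$. As the neurons of layer $M$ are identically distributed,

$$
K(\boldsymbol x,\boldsymbol x')=\frac{\rho}{N_M}\,\mathbb E[\boldsymbol z_M\cdot\boldsymbol z_M']=\rho\,\Pr[\text{neuron 1 of layer }M\text{ has outcome }11]. \tag{5}
$$

Deleting the other neurons of layer $M$ leaves this probability unchanged, and turns it into $\Pr[T_M=(1,1,1)]=V_{M,0}$. □

The arc formula [4, 1] concerns a single neuron, and is quoted without proof in [5] for the outcome $11$. We include the usual argument so that nothing is left to a reference.

**Lemma 3.2.** *Let $\boldsymbol u,\boldsymbol u'$ be nonzero vectors at angle $\theta$, and let $\boldsymbol v$ have a uniformly random direction. For either value of $\Theta(0)$, the pair $\big(\Theta(\boldsymbol v\cdot\boldsymbol u),\Theta(\boldsymbol v\cdot\boldsymbol u')\big)$ takes the values $11,10,01,00$ with probabilities*

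$$
\frac{\pi-\theta}{2\pi},\qquad\frac{\theta}{2\pi},\qquad\frac{\theta}{2\pi},\qquad\frac{\pi-\theta}{2\pi}.
$$

*Proof.* Both dot products are almost surely nonzero. If $\theta\in\{0,\pi\}$, the claim says that the sign of $\boldsymbol v\cdot\boldsymbol u$ is a fair coin, which holds by symmetry. Otherwise, the projection of $\boldsymbol v$ onto the plane spanned by $\boldsymbol u,\boldsymbol u'$ has a uniform direction. The two dot products are positive on two half circles offset by $\theta$, and these cut the circle into arcs of lengths $\pi-\theta,\theta,\theta,\pi-\theta$. □

## 4 Layers with Zero Output

We next take $\Theta(0)=1$, as in [5]. Equations 4 and 5 did not depend on this value. The only change is that a zero vector is now followed by the all-ones vector, so three more cases enter the law of total probability. We record their probabilities in scalars $a_n,a_n',b_n$.

**Theorem 4.1.** *Let $\Theta(0)=1$. Start from $U_{1,q}=V_{1,q}$ and $a_1=a_1'=b_1=0$. For $t=(s,s',k)\in\mathcal T_n$ define*

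$$
p_n(t)=\mathcal B_n(t)\left(U_{n,\Delta(t)}+\frac{a_n\mathbb 1[s=N_n]+a_n'\mathbb 1[s'=N_n]}{2^{N_n}}+b_n\mathbb 1[s=s'=N_n]\right), \tag{6}
$$

*where for $n>1$*

$$
U_{n,q}=\sum_{r\in\mathcal T_{n-1}^+}g_{n,q}\big(J(r)\big)\,p_{n-1}(r),
$$

$$
a_n=\sum_{j=1}^{N_{n-1}}p_{n-1}(0,j,0),\qquad a_n'=\sum_{j=1}^{N_{n-1}}p_{n-1}(j,0,0),\qquad b_n=p_{n-1}(0,0,0).
$$

*Then $p_n(t)=\Pr[T_n=t]$. The kernel is*

$$
K(\boldsymbol x,\boldsymbol x')=\rho\left(U_{M,0}+\tfrac12(a_M+a_M')+b_M\right),
$$

*where the recursion is run on the widths $N_1,\ldots,N_{M-1},1$.*

*Proof.* The case $n=1$ is Equation 4. For $n>1$, condition on the earlier layers. If $T_{n-1}$ is not live, the counts are still multinomial, with the following parameters:

| Previous layer | Probabilities of $11,10,01,00$ | Probability of $T_n=t$ |
|---|---|---|
| $\boldsymbol z_{n-1}=0\ne\boldsymbol z_{n-1}'$ | $\frac12,\frac12,0,0$ | $\mathcal B_n(t)\,2^{-N_n}\,\mathbb 1[s=N_n]$ |
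| $\boldsymbol z_{n-1}'=0\ne\boldsymbol z_{n-1}$ | $\frac12,0,\frac12,0$ | $\mathcal B_n(t)\,2^{-N_n}\,\mathbb 1[s'=N_n]$ |
| $\boldsymbol z_{n-1}=\boldsymbol z_{n-1}'=0$ | $1,0,0,0$ | $\mathcal B_n(t)\,\mathbb 1[s=s'=N_n]$ |

By induction these cases have probabilities $a_n,a_n',b_n$, and by Equation 4 the live cases contribute $\mathcal B_n(t)U_{n,\Delta(t)}$. The total is Equation 6. As before, Equation 5 gives $K=\rho\,p_M(1,1,1)$ once layer $M$ is reduced to one neuron. □

For wide layers the choice of $\Theta(0)$ matters little.

**Corollary 4.2.** *Let $K_0$ and $K_1$ be the kernels for $\Theta(0)=0$ and $\Theta(0)=1$. Then*

$$
0\le K_1(\boldsymbol x,\boldsymbol x')-K_0(\boldsymbol x,\boldsymbol x')\le2\rho\sum_{n=1}^{M-1}2^{-N_n}.
$$

*Proof.* Give the two networks the same weights. On each input they almost surely agree up to and including the first zero layer, which is layer $n$ with probability at most $2^{-N_n}$. If neither input meets a zero layer before layer $M$, the event in Equation 5 holds for both networks or for neither. Otherwise it fails for the network with $\Theta(0)=0$. A union bound over the two inputs and the layers gives the claim. □

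## 5 Evaluation on Small Networks

Two examples show that each correction is needed. Write $h=H(\boldsymbol x,\boldsymbol x')$, which ranges over $[0,\frac12]$ when $N_0\ge2$.

### 5.1 One Hidden Layer

For $M=1$, Equation 5 and Lemma 3.2 give $K=\rho h$. The published formula gives $V_{1,0}=h^{N_1}$. For $N_1\ge2$ these functions are not proportional, so the width in the last step must be changed. For $N_1=1$ they differ by the factor $\rho=\frac13$.

### 5.2 Two Hidden Layers

Let $M=2$ and $N_1=N_2=1$, so that $V_{2,0}=J(1,1,1)\,h=h/2$.

If $\Theta(0)=0$, the second neuron has outcome $11$ exactly when its weight is positive and the first neuron has outcome $11$. Thus $K=\rho h/2$, in agreement with Theorem 3.1.

If $\Theta(0)=1$, a positive weight always gives $11$, while a negative weight gives $11$ exactly when the first neuron has outcome $00$. Thus $K=\rho(1+h)/2$. This agrees with Theorem 4.1, where $U_{2,0}=h/2$, $a_2=a_2'=\frac12-h$ and $b_2=h$. At $\boldsymbol x'=-\boldsymbol x$ we have $V_{2,0}=0$ but $K=\rho/2$, so no rescaling can replace the omitted terms.

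## 6 Discussion

We derived the kernel recursion for finite threshold networks as the forward equation of a Markov chain. The argument rests on the same two facts as that of [5], namely independence of the weights and the arc formula, and Equation 3 is an aggregated form of their volume lemma. The saving comes from proving Equation 3 directly by induction, with the recursion itself as the induction step. The auxiliary moments, the cells, and both conversions between them drop out, and the coefficient $\mathcal B_n$ arrives with the multinomial law.

The algorithmic conclusion of [5] survives the corrections. If all hidden widths are at most $N$, a step of either recursion sums $O(N^3)$ terms for each of $O(N)$ indices. Moreover, every step after the first is linear, with coefficients that do not depend on the inputs. The kernel is therefore a polynomial of degree at most $N_1$ in the angle between the inputs, and its coefficients need to be computed only once per architecture.

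Binary outputs are what make the state space finite. For rectified linear units the triples $T_n$ still form a Markov chain [6], but the sums become integrals, and our argument gives no closed form. In that setting one can instead learn from sampled estimates of the kernel [7].
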